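# Maximum volume end member analysis of overlapping peaks: clean crossings and ghost modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum volume constrained end member analysis (MVC-EMA) is known to recover sufficiently scattered end members (EMs). It is tested, however, on lognormal EMs, which are never sufficiently scattered. We ask what MVC-EMA returns for overlapping peaks, given noiseless data of full rank. Suppose that abundances are positive, that each EM occupies a run of size classes, and that any two EMs cross at most twice. We prove that recovery is then exact if and only if neighboring EMs cross where no third EM is present. For arbitrary EMs, we bound the mean error linearly in the contamination at the crossings, with a constant independent of the number of EMs. For three or more equally spaced lognormal densities of equal width, $\delta$ standard deviations apart, and positive abundances, the error has exact order $e^{-\delta^2}$ as $\delta\to\infty$, and ghost modes appear at second neighbors. For three such EMs and sufficiently mixed specimens, we solve MVC-EMA in closed form for every $\delta$.

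## 1 Introduction

Sedimentologists use end member analysis (EMA) to split grain size distributions into a few end members (EMs), which are then interpreted as sources or transport processes (Weltje, 1997; Paterson & Heslop, 2015). In the noiseless model, the specimens are the rows of $\Pi=WG$. The rows $g_1,\dots,g_K$ of $G$ are the EMs, and $W$ holds the abundances. Both matrices are nonnegative, with rows summing to one.

This factorization is usually not unique. For highly mixed data, Qi, Chen and van der Heijden (2026a) select a solution by maximum volume constrained EMA (MVC-EMA):

$$
\max\ \det(\hat G\hat G^T)\quad\text{subject to}\quad \Pi=\hat W\hat G,\quad \hat W\mathbf 1=\mathbf 1,\quad \hat G\mathbf 1=\mathbf 1,\quad \hat W,\hat G\ge0. \tag{1}
$$

They prove that (1) recovers $G$ when $G$ satisfies the sufficiently scattered condition (SSC). The SSC requires zeros in every EM. Their simulations use lognormal EMs, which have no zeros, and yet the estimates are accurate.

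The literature on nonnegative matrix factorization (NMF) does not explain this. Its uniqueness theorems for volume criteria also rest on the SSC (Lin et al., 2015; Fu et al., 2018; Qi et al., 2026b; Vu Thanh & Gillis, 2026), which is only sufficient and is NP-hard to check in general (Huang et al., 2014). Ge and Zou (2015) obtain a necessary condition for minimum volume by moving one vertex at a time. Barbarino et al. (2025) prove robustness of minimum volume NMF under an expanded SSC. Their error bounds contain powers of $K$, and they scale as the square root of the perturbation unless the factor is nearly separable. In chromatography, Manne (1995) relates the resolution of overlapping peaks to the arrangement of their windows, without a volume criterion.

Grain size EMs are typically peaks arranged along an ordered axis. We therefore ask how much such peaks may overlap before MVC-EMA misses them, and what it returns when it does. The answer depends on the points where neighboring curves cross.

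Section 2 bounds the error by the contamination at these points. For EMs that have interval supports and cross at most twice, and for positive abundances, it also gives a necessary and sufficient condition for recovery. Within that class the condition is strictly weaker than the SSC, and it can be read from a plot. Section 3 computes the bias for lognormal densities of equal width: asymptotically for every $K\ge3$ with positive abundances, and exactly for three equally spaced, sufficiently mixed EMs. Section 4 gives examples, and Section 5 concludes. All results concern global optima of (1).

## 2 Uniqueness theorem under the clean crossing condition

We begin with two lemmas. For $v\in\mathbb R^K$, put $v_0=v_{K+1}=0$ and

$$
N(v)=\tfrac12\sum_{j=0}^K|v_j+v_{j+1}|.
$$

Every standard basis vector has $N(e_k)=1$. The first lemma takes the place of Hadamard's inequality in proofs based on the SSC. It is Schinzel's (1978) inequality in other coordinates.

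**Lemma 1.** *Every real $K\times K$ matrix $V$ satisfies $|\det V|\le\prod_iN(V(i,:))$.*

*Proof.* Schinzel's inequality states that a real square matrix $C$ satisfies

$$
|\det C|\le\prod_i\max\Big\{\sum_j\max(C_{ij},0),\ \sum_j\max(-C_{ij},0)\Big\}.
$$

The numbers $(-1)^j(v_j+v_{j+1})$, $j=0,\dots,K$, sum to zero. Hence their positive parts and their negative parts each sum to $N(v)$. The first $K$ of these numbers depend on $v$ through a triangular map of determinant $\pm1$. Apply this map to every row of $V$ and use the inequality. ∎

**Lemma 2.** *Let $A\ge0$ be $K\times K$ with $A\mathbf 1=\mathbf 1$. Let $M_k=\max_iA_{ik}$ and $0<p<1$. Independently for each $i$, put ball $i$ in box $k$ with probability $pA_{ik}$, and discard it with probability $1-p$. Then*

$$
\Pr(\text{every box has at most one ball})\le\exp\Big(-\frac{p^2}{24}\sum_k(1-M_k)\Big).
$$

*Proof.* The box counts of independently placed balls are negatively associated, even when the balls have different distributions (Dubhashi & Ranjan, 1998). So the probability is at most $\prod_k\pi_k$, where $\pi_k$ is the probability that box $k$ has at most one ball.

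Fix $k$. Write $m_k=\sum_iA_{ik}$, $p_i=pA_{ik}$, $a=pM_k$ and $b=pm_k$. With $z_i=p_i/(1-p_i)$,

$$
\pi_k=\frac{1+\sum_iz_i}{\prod_i(1+z_i)}\le\frac{1+b}{\prod_i(1+p_i)},
$$

because the middle expression is nonincreasing in each $z_i$ and $z_i\ge p_i$. The function $h(x)=\log(1+x)/x=\int_0^1(1+tx)^{-1}dt$ is decreasing, so

$$
-\log\pi_k\ge b\,(h(a)-h(b))=b(b-a)\int_0^1\frac{t\,dt}{(1+ta)(1+tb)}\ge\frac{b(b-a)}{4(1+b)}.
$$

If $m_k\ge1/2$, then $b/(1+b)\ge p/3$, and the right side is at least $p^2(m_k-M_k)/12$. Since $M_k\le1$, we get

$$
-\log\pi_k\ge p^2(2m_k-1-M_k)/24.
$$

If $m_k<1/2$, this holds because its right side is negative. Sum over $k$, using $\sum_km_k=K$. ∎

The size axis may be a finite set of classes or the real line. In the second case the EMs are bounded continuous densities, and sums over classes become integrals. We write $\operatorname{cone}(G)$ for the closed convex cone generated by the columns $(g_1(x),\dots,g_K(x))^T$.

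**Assumption A1:** $\operatorname{rank}(W)=\operatorname{rank}(G)=K\ge2$.

**Assumption A2:** Every entry of $W$ is positive.

**Assumption A3:** The size axis is finite. Each EM is positive exactly on a run of consecutive classes. Each difference $g_k-g_l$ changes sign at most twice, ignoring zeros.

Under A1, the feasible points of (1) are the pairs $(WU^{-1},UG)$ in which $U$ is invertible, $WU^{-1}\ge0$, and every row of $U$ lies in the compact convex set

$$
Q=\{u:\ uG\ge0,\ u\mathbf 1=1\}.
$$

The objective equals $\det(U)^2\det(GG^T)$. The feasible matrices with $|\det U|\ge1$ form a compact set containing the identity. Thus an optimum exists, and every optimum has $|\det U|\ge1$. We measure its error by

$$
\operatorname{err}(\hat G)=\min_\tau\frac1K\sum_k\|\hat g_{\tau(k)}-g_k\|_1\le2,
$$

where $\tau$ ranges over permutations. MVC-EMA *recovers* $G$ if every optimum has error zero.

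**Definition 1.** $G$ satisfies the *clean crossing condition* (CCC) if the EMs can be numbered so that:

1. EM $1$ occurs alone in some class, and so does EM $K$.
2. For each $k<K$, there are two classes containing no EMs other than $k$ and $k+1$, with $g_k>g_{k+1}$ in one and $g_k<g_{k+1}$ in the other.

**Definition 2.** Let $0<\theta<1$ and $\varepsilon\ge0$. Put $e_0=e_{K+1}=0$ and

$$
b_j^\pm=(1\pm\theta)e_j+(1\mp\theta)e_{j+1},\qquad j=0,\dots,K.
$$

$G$ has *$(\theta,\varepsilon)$-crossings* if there are vectors $a_j^\pm\in\operatorname{cone}(G)$ such that $\sum_{j,\pm}|a_j^\pm-b_j^\pm|\le\varepsilon\mathbf 1$ entrywise.

Typically, $a_j^+$ and $a_j^-$ are rescaled columns on the two sides of the point where $g_j$ crosses $g_{j+1}$. Then $\theta$ measures the contrast between these two EMs, and $\varepsilon$ measures the contamination by the others.

**Theorem 1.** *Assume A1. If $G$ has $(\theta,\varepsilon)$-crossings, then every optimum of (1) satisfies*

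$$
\operatorname{err}(\hat G)\le300\,\varepsilon/\theta^3 .
$$

*Proof.* We may assume $\varepsilon\le\theta^3/150$, since otherwise the bound exceeds $2$. Put $\beta=2\varepsilon/\theta\le1/75$.

Step 1: Let $u\in Q$ and $\ell=\|u\|_1\ge1$. Define

$$
\xi_j^\pm=\sum_l|u_l|\,|a_j^\pm(l)-b_j^\pm(l)|,\qquad \xi_j=\xi_j^++\xi_j^-.
$$

Then $\sum_j\xi_j\le\varepsilon\ell$. Since $u\cdot a_j^\pm\ge0$, we have $u\cdot b_j^\pm\ge-\xi_j^\pm$. These two inequalities imply

$$
u_j+u_{j+1}\ge\theta(|u_j|+|u_{j+1}|)-\xi_j,\qquad j=0,\dots,K. \tag{2}
$$

Indeed, (2) is trivial if both entries are nonnegative. If they have opposite signs, it follows from one of the two inequalities. If both are nonpositive, it follows from the sum of the two.

Summing (2) over $j$ gives $2\ge(2\theta-\varepsilon)\ell\ge\theta\ell$. Hence $\sum_j\xi_j\le\beta$.

Step 2: Write $u=\theta|u|/\ell+v$, where $|u|$ is taken entrywise. By (2) and $\ell\ge1$, we have $v_j+v_{j+1}\ge-\xi_j$. Also $\sum_kv_k=1-\theta$. Therefore

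$$
N(v)\le\tfrac12\sum_j(v_j+v_{j+1}+2\xi_j)\le1-\theta+\beta.
$$

Step 3: Split every row of an optimal $U$ in this way. This gives $U=\theta A+V$ with $A\ge0$ and $A\mathbf 1=\mathbf 1$. Expand $\det U$ by multilinearity, choosing in row $i$ either $V(i,:)$ or one of the vectors $\theta A_{ik}e_k$. A term vanishes if two rows choose the same $k$. By Lemma 1, any other term is bounded in absolute value by the product of its weights. Here the weight is $\theta A_{ik}$ for the choice $k$, and $1-\theta+\beta$ for the choice $V(i,:)$.

After division by $1+\beta$, these weights are the probabilities in Lemma 2 with $p=\theta/(1+\beta)$. Hence

$$
1\le|\det U|\le(1+\beta)^K\exp\Big(-\frac{p^2}{24}\sum_k(1-M_k)\Big),
$$

and so

$$
\frac1K\sum_k(1-M_k)\le\frac{24\beta}{p^2}=\frac{48(1+\beta)^2\varepsilon}{\theta^3}\le\frac{50\,\varepsilon}{\theta^3}. \tag{3}
$$

Step 4: Suppose that $\eta=1-M_k<1/3$. Match EM $k$ with a row $u$ of $U$ for which $|u_k|/\|u\|_1=M_k$. Different such $k$ receive different rows. Put $d=\|u-e_k\|_1$. Since $u\mathbf 1=1$,

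$$
d\le2\sum_{l\ne k}|u_l|=2\eta\|u\|_1\le2\eta(1+d).
$$

Thus $\|uG-g_k\|_1\le d\le6\eta$. Match the remaining EMs and rows arbitrarily. Each of those errors is at most $2\le6(1-M_k)$. The theorem now follows from (3). ∎

Theorem 1 needs no zeros in $G$, and its constant involves neither $K$ nor a condition number. We next show that, for the peaks described by A3, clean crossings are also necessary.

**Theorem 2.** *Under A1, the CCC implies that MVC-EMA recovers $G$. Under A1–A3, MVC-EMA recovers $G$ if and only if the CCC holds, and the numbering can then be taken from left to right.*

*Proof.* Step 1: Suppose that the CCC holds. Then $e_1,e_K\in\operatorname{cone}(G)$. The two classes belonging to a pair $k,k+1$ generate a two-dimensional cone with $e_k+e_{k+1}$ in its relative interior. So $G$ has $(\theta,0)$-crossings for small $\theta$, and Theorem 1 gives recovery.

Step 2: Conversely, assume A1–A3 and recovery. We move one vertex, as in Ge and Zou (2015). Let $v\ne0$ satisfy $v_k=0$ and $v\mathbf 1\le0$. We claim that $vG$ is negative in some class where $g_k=0$.

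Otherwise $u=(1-t\,v\mathbf 1)e_k+tv$ belongs to $Q$ for small $t>0$. Replace row $k$ of the identity by $u$. For small $t$, the resulting matrix is feasible by A2 and is not a permutation matrix. Its determinant is $1-t\,v\mathbf 1\ge1$. This contradicts recovery.

Step 3: Taking $v=-e_l$ with $l\ne k$ shows that no support is contained in another. The supports $[L_k,R_k]$ can therefore be numbered so that

$$
L_1<\dots<L_K,\qquad R_1<\dots<R_K.
$$

EM $1$ occurs alone in class $L_1$, and EM $K$ occurs alone in class $R_K$.

The difference $g_k-g_{k+1}$ is positive at $L_k$, negative at $R_{k+1}$, and zero outside $[L_k,R_{k+1}]$. Its number of sign changes is odd, so by A3 it is exactly one.

Step 4: Put $R_0=-\infty$ and $L_{K+1}=\infty$, and fix $k<K$. If $k\le K-2$, apply Step 2 to EM $k+2$ with $v=e_k-e_{k+1}$. This gives a class $x'$ with $g_{k+2}(x')=0$ and $g_k(x')<g_{k+1}(x')$. As $x'\le R_{k+1}<R_{k+2}$, we have $x'<L_{k+2}$. If $k=K-1$, take $x'=R_K$.

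By symmetry, there is a class $x>R_{k-1}$ with $g_k(x)>g_{k+1}(x)$. The single sign change forces $x<x'$. Thus

$$
R_{k-1}<x<x'<L_{k+2},
$$

and neither class contains an EM other than $k$ and $k+1$. This is the CCC. ∎

Under A1–A3, recovery therefore does not depend on the level of mixing. Moreover, Step 2 uses only small perturbations. So if the true solution is a strict local optimum of (1), it is the unique global optimum up to permutation. Finally, since the SSC implies recovery, it implies the CCC under A3. Section 4.1 shows that the converse fails for every $K\ge3$.

## 3 Bias for lognormal end members

In this section, $x\in\mathbb R$ is the logarithm of grain size. EM $k$ is the normal density with mean $\mu_k$ and standard deviation $\sigma$, where $\mu_1<\dots<\mu_K$. Letting $x\to\pm\infty$ shows that $e_1,e_K\in\operatorname{cone}(G)$.

Let $i,j$ be neighboring indices, and let $l$ lie beyond $j$ as seen from $i$. Put $D=|\mu_l-\mu_j|$ and $\Delta=|\mu_j-\mu_i|$. Comparing exponents gives

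$$
\frac{g_l}{g_j}=\exp\Big(-\frac{D(D+\Delta)}{2\sigma^2}\Big)\Big(\frac{g_j}{g_i}\Big)^{D/\Delta}. \tag{4}
$$

### 3.1 Any number of end members

Whenever $1\le k\pm2\le K$, define

$$
q_k^\pm=\exp\Big(-\frac{(\mu_{k\pm1}-\mu_k)(\mu_{k\pm2}-\mu_k)}{2\sigma^2}\Big),\qquad r_k^\pm=\frac{\mu_{k\pm1}-\mu_k}{\mu_{k\pm2}-\mu_{k\pm1}}.
$$

Otherwise set $q_k^\pm=0$ and omit the corresponding term below. Let $q=\max_{k,\pm}q_k^\pm$, and let $B$ be the matrix with rows

$$
B(k,:)=\sum_\pm q_k^\pm\big(e_k-(1+r_k^\pm)e_{k\pm1}+r_k^\pm e_{k\pm2}\big).
$$

**Theorem 3.** *Assume A1, with lognormal EMs of common width as above.*

*(a) If $\mu_{k+1}-\mu_k\ge\delta\sigma>0$ for all $k$, then every optimum satisfies $\operatorname{err}(\hat G)\le Ce^{-\delta^2}$, where $C$ is an absolute constant.*

*(b) Fix $K\ge3$, the means, and a matrix $W$ satisfying A2. As $\sigma\to0$, every optimum has, after reordering, the form $\hat G=UG$ with*

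$$
U=I+B+o(q).
$$

*Proof.* Step 1: For $1\le j<K$, take the two columns at which $g_j/g_{j+1}=3^{\pm1}$. Rescale them so that entries $j$ and $j+1$ sum to $2$. These are our vectors $a_j^\pm$, with $\theta=1/2$. For $j=0$ and $j=K$, take $a_j^\pm=b_j^\pm$. By (4), an entry of $a_j^\pm$ outside the pair is at most

$$
\tfrac32\,3^{D/\Delta}\exp\big(-D(D+\Delta)/(2\sigma^2)\big). \tag{5}
$$

For (a), rescale so that $\sigma=1$, and first suppose that $e^{-\delta^2}\le1/30$. If the entry is $m$ places from the nearer member of the pair, then $D\ge m\delta$ and

$$
D\Big(\frac{D+\Delta}2-\frac{\log3}\Delta\Big)\ge m(\delta^2-\log3).
$$

For a given entry and a given $m$, at most four of the vectors contribute. Hence we may take

$$
\varepsilon=6\sum_{m\ge1}(3e^{-\delta^2})^m\le20e^{-\delta^2}.
$$

Theorem 1 gives (a) with $C=48000$, a constant we have not optimized. With this $C$, the case $e^{-\delta^2}>1/30$ is trivial.

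Step 2: We turn to (b). The exponential factor in (4) is one of the $q_l^\pm$ when $l$ is adjacent to the pair. When $l$ is farther away, $D$ is strictly larger for the same $\Delta$, so the factor is $o(q)$. Thus (5) and Theorem 1 give $\operatorname{err}(\hat G)=O(q)$.

The densities concentrate at distinct points, so $\|vG\|_1=(1-o(1))\|v\|_1$ uniformly in $v$. After reordering, $X=(U-I)/q$ is therefore bounded. Take any sequence of optima with $\sigma\to0$. Pass to a subsequence on which $X\to Y$ and $q_k^\pm/q\to c_k^\pm$. It suffices to prove that $Y=\lim B/q$.

Step 3: Fix $k<j<K$ and $y>0$. Evaluate $\hat g_k/(qg_j)\ge0$ at the point where $g_{j+1}=yg_j$. By (4), the limit is

$$
\begin{aligned}
c_k^+y^{-r_k^+}+Y_{k,k+1}+yY_{k,k+2}&\ge0&&\text{if }j=k+1,\\
Y_{kj}+yY_{k,j+1}&\ge0&&\text{if }j\ge k+2.
\end{aligned} \tag{6}
$$

Letting $y\to\infty$ in the second line gives $Y_{kl}\ge0$ for $l\ge k+3$. Also $Y_{K-1,K}\ge0$, because $e_K\in\operatorname{cone}(G)$. Taking $y=1$ in the first line, we conclude that for every $k$,

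$$
\sum_{l>k}Y_{kl}\ge-c_k^+,\qquad\text{and by symmetry}\qquad\sum_{l<k}Y_{kl}\ge-c_k^-. \tag{7}
$$

The rows of $Y$ sum to zero. Therefore $\operatorname{tr}Y\le\sum_{k,\pm}c_k^\pm$.

Step 4: Fix $0<\lambda<1$. We show that $I+\lambda B$ is feasible for small $\sigma$. Row $k$ of $BG$ is $f^++f^-$, where

$$
f^\pm=q_k^\pm\big(g_k-(1+r_k^\pm)g_{k\pm1}+r_k^\pm g_{k\pm2}\big).
$$

For a term that is present, write $r=r_k^\pm$ and $y=g_{k\pm2}/g_{k\pm1}$. By (4) and the convexity of $y^{-r}$,

$$
g_k+f^\pm\ge q_k^\pm g_{k\pm1}\,(y^{-r}-1-r+ry)\ge0.
$$

For $x\ge\mu_k$ we also have $g_{k-1}\le g_k$, and hence $f^-\ge-O(q)g_k$. For $x\le\mu_k$ the same bound holds for $f^+$. Thus, on the whole line,

$$
g_k+\lambda(f^++f^-)\ge(1-\lambda-O(q))g_k\ge0.
$$

Moreover, $B\mathbf 1=0$, and $W(I+\lambda B)^{-1}\ge0$ for small $\sigma$ by A2.

Step 5: Optimality now gives

$$
1+q\operatorname{tr}X+O(q^2)=\det U\ge\det(I+\lambda B)=1+\lambda\sum_{k,\pm}q_k^\pm+O(q^2).
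$$

Let $\sigma\to0$ and then $\lambda\to1$. We obtain $\operatorname{tr}Y\ge\sum_{k,\pm}c_k^\pm$, so every inequality in (7) is an equality.

Hence $Y_{K-1,K}=0$, and $Y_{kl}=0$ for $l\ge k+3$. For $k\le K-2$, the nonnegative function in the first line of (6) vanishes at $y=1$, so its derivative vanishes there too. This gives

$$
Y_{k,k+2}=r_k^+c_k^+,\qquad Y_{k,k+1}=-(1+r_k^+)c_k^+.
$$

Symmetry and the row sums determine the other entries. Thus $Y=\lim B/q$. ∎

For equal spacing $\delta\sigma$, we have $q=e^{-\delta^2}$, and the bias in (b) is a sum of second differences:

$$
\hat g_k=g_k+q\,(g_k-2g_{k+1}+g_{k+2})+q\,(g_k-2g_{k-1}+g_{k-2})+o(q).
$$

Here a bracket is omitted if one of its indices is out of range, and $o(q)$ refers to the coefficients of the EMs. There are $2(K-2)$ brackets in all, so

$$
\operatorname{err}(\hat G)=\Big(\frac{8(K-2)}K+o(1)\Big)e^{-\delta^2}.
$$

The rate in (a) is therefore sharp. It is the square of the rate suggested by looking for nearly pure classes, since an interior EM has $(g_{k-1}+g_{k+1})/g_k\ge2e^{-\delta^2/2}$ everywhere.

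The bias also changes the shape of the EMs. For $k\le K-2$, the height of $\hat g_k$ is of order $1/\sigma$ at $\mu_k$ and of order $q/\sigma$ at $\mu_{k+2}$. Midway between $\mu_{k+1}$ and $\mu_{k+2}$ it is only $o(q/\sigma)$. So $\hat g_k$ has an extra mode, which we call a *ghost mode*. The same happens on the left when $k\ge3$. For $K\ge4$ and large $\delta$, every estimated EM is thus multimodal.

### 3.2 Three end members at any separation

Let $K=3$ and $\mu_2-\mu_1=\mu_3-\mu_2=\delta\sigma$, with any $\delta>0$. Put $\rho=e^{-\delta^2/2}$ and $n(s)=1-2\rho s+s^2$. Define $t\in(0,1)$ by

$$
t+\frac1t=\frac{1+\sqrt{1+8\rho^2}}{2\rho}. \tag{8}
$$

**Theorem 4.** *Assume A1, and suppose that every specimen satisfies $W_{i1}\ge t^2W_{i3}$ and $W_{i3}\ge t^2W_{i1}$. Then the optimum of (1) is unique up to permutation, and it is*

$$
\hat g_1=\frac{(\sqrt{g_1}-t\sqrt{g_3})^2}{n(t)},\qquad\hat g_2=g_2,\qquad\hat g_3=\frac{(\sqrt{g_3}-t\sqrt{g_1})^2}{n(t)}.
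$$

*Proof.* We first maximize $|\det U|$ over all matrices with rows in $Q$. This amounts to finding the largest triangle in $Q$.

Step 1: We have $\sqrt{g_1g_3}=\rho g_2$, and $g_3/g_1$ takes every positive value. Hence

$$
Q=\{u:\ u\mathbf 1=1,\ u_1,u_3\ge0,\ u_2\ge-2\rho\sqrt{u_1u_3}\}.
$$

This is the convex hull of $e_2$ and the arc on which the last constraint is tight. By multilinearity, some largest triangle has its vertices among these points.

Step 2: The arc belongs to the ellipse $\{u:\ u\mathbf 1=1,\ u_2^2=4\rho^2u_1u_3\}$. This ellipse lies in $Q$ and contains the interior point $(1,2\rho,1)/(2+2\rho)$ of $Q$. A largest triangle inscribed in an ellipse can be chosen with a vertex at any prescribed point of the ellipse. A triangle with a vertex interior to $Q$ can be enlarged within $Q$. So no triangle inscribed in the ellipse is largest in $Q$, and one vertex must be $e_2$.

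Step 3: The two vertices on the arc can be written as

$$
\frac{(1,-2\rho s_1,s_1^2)}{n(s_1)},\qquad\frac{(s_2^2,-2\rho s_2,1)}{n(s_2)},
$$

with $s_1,s_2\ge0$ and $P=s_1s_2<1$. With $S=s_1+s_2\ge2\sqrt P$,

$$
|\det U|=\frac{1-P^2}{n(s_1)n(s_2)}=\frac{1-P^2}{(S-\rho(1+P))^2+(1-\rho^2)(1-P)^2}.
$$

Let $P_0\in(0,1)$ solve $2\sqrt{P_0}=\rho(1+P_0)$. For $P\le P_0$, the maximum over $S$ is $(1+P)/((1-\rho^2)(1-P))$, which increases strictly with $P$. So an optimum has $P\ge P_0$. For such $P$, the unique best choice is $S=2\sqrt P$, that is, $s_1=s_2=s$.

The derivative of $(1-s^4)/n(s)^2$ has the sign of $\rho(1+s^4)-s-s^3$. This is the sign of $\rho(y^2-2)-y$, where $y=s+1/s$. The unique maximizer on $[0,1)$ is therefore the number $t$ in (8).

Step 4: Take any largest triangle, and write each vertex as a convex combination, with positive weights, of points from the arc and $e_2$. By multilinearity, every choice of one point from each combination is again a largest triangle. By Steps 2 and 3, all these choices are orderings of the same three points. Two different orderings cannot differ in only one position. So each combination consists of a single point, which proves uniqueness.

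Step 5: It remains to check that $WU^{-1}\ge0$. A specimen with abundances $w$ has new abundances

$$
\hat w_1=\frac{n(t)(w_1-t^2w_3)}{1-t^4},\qquad\hat w_3=\frac{n(t)(w_3-t^2w_1)}{1-t^4},\qquad\hat w_2=w_2+\frac{2\rho t(\hat w_1+\hat w_3)}{n(t)}.
$$

These are nonnegative by assumption. Finally, $g_1-2\rho tg_2+t^2g_3=(\sqrt{g_1}-t\sqrt{g_3})^2$, and symmetrically for the third EM. ∎

The middle EM is thus recovered exactly at every separation. Each outer estimate vanishes at one grain size and is positive on both sides of it, so it is never unimodal.

## 4 Examples

### 4.1 Comparison of the CCC and the SSC

Let $K\ge3$, and let the EMs be successive shifts of the profile $(3,4,5,6,5,4,3)/30$.

With a shift of three classes, each neighboring pair occurs alone in two classes, in the ratios $5:4$ and $4:5$. The first and last EMs have classes of their own. The CCC holds, so MVC-EMA recovers $G$ for every $W$ of rank $K$. The SSC, however, fails. It implies $\|u\|_2\le1$ on $Q$ (Qi et al., 2026a, proof of Theorem 1), whereas $u=(5,-4,5,0,\dots,0)/6$ belongs to $Q$ and has $\|u\|_2^2=11/6$.

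With a shift of two classes, A3 still holds. But $g_1>g_2$ in every class before the third EM begins. By Theorem 2, recovery fails for every positive $W$ of rank $K$.

### 4.2 Size of the bias for three lognormal end members

Table 1 evaluates Theorem 4. The first-order coefficients from Theorem 3 are $(1+q,-2q,q)$ with $q=e^{-\delta^2}$. They are already close to the exact ones at $\delta=1.5$. The bias is negligible at three standard deviations and large at one.

**Table 1.** Exact coefficients in $\hat g_1=U_{11}g_1+U_{12}g_2+U_{13}g_3$, rounded to four decimals.

| $\delta$ | $e^{-\delta^2}$ | $t^2$ | $U_{11}$ | $U_{12}$ | $U_{13}$ |
|---|---|---|---|---|---|
| 1 | 0.3679 | 0.2635 | 1.5605 | −0.9718 | 0.4113 |
| 1.5 | 0.1054 | 0.0901 | 1.1171 | −0.2178 | 0.1007 |
| 2 | 0.0183 | 0.0177 | 1.0187 | −0.0367 | 0.0180 |
| 3 | 0.0001 | 0.0001 | 1.0001 | −0.0002 | 0.0001 |

## 5 Conclusion

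MVC-EMA is accurate when neighboring EMs cross with little contamination from the others. Under A1–A3, clean crossings are exactly what recovery requires. For well separated lognormal EMs of equal width, the error is very small although the SSC fails. The error is also systematic, so a minor mode of an estimated EM at the position of its second neighbor may be an artifact of the volume criterion.

Two questions remain open. First, Theorem 1 applies to unequal widths and to finitely many classes, but we have computed the bias only for a common width on a continuous axis. Second, we have not treated measurement noise or the penalized objective used in computation, both of which can add further error.
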